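\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\ii{\mathbf{i}}
\newcommand\cA{\mathcal{A}}
\newcommand\cC{\mathcal{C}}
\newcommand\cP{\mathcal{P}}
\newcommand\cL{\mathcal{L}}
\newcommand\Gh{\widehat\Gamma}
\newcommand\Gt{\widetilde\Gamma}
\newcommand\Xt{\widetilde X}

\title{Identification of the Network of a Multivariate Fractional Brownian Motion: Minimax Rates and the Cost of Aliasing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the conditional independence graph of a $p$-variate fractional Brownian motion can be identified from $n$ regularly spaced samples of one path. The Hurst exponents are unknown and lie in a fixed interval $[h,\bar h]\subset(0,1)$, the degrees are at most $d$, and the coherence matrix has condition number at most $K$. For $d\ge3$, $p\ge d^3$ and $K\ge24$, the minimax risk for the partial coherences, in the maximum norm, is of order $\min\{1,\sqrt{\log p/N}+d\log p/N\}$, where
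\[
N=n_K\min\{1,n_K/\log n\}^{4h+1},\qquad n_K=nK^{-1/(2h+1)} .
\]
The constants depend only on $h$ and $\bar h$. If all edges have strength at least $\kappa\le\min(1/4,1/d)$, then $N$ of order $\kappa^{-2}\log p$ is necessary and sufficient to recover the graph. Thus long memory does not change the rate, but aliasing makes the condition number matter, in contrast with independent observations. The rates are attained by an explicit filtering estimator.
\end{abstract}

\section{Introduction, main results}

Signals recorded at the nodes of a large system, such as regions of the brain or financial assets, often have long memory. One would like to read from them which nodes interact directly. This problem motivates the work of Amblard and Coeurjolly \cite{AC} on the multivariate fractional Brownian motion (mfBm). They estimate the parameters in fixed dimension. They end with a simulated network of $100$ nodes, and suggest inferring its links from the inverse of the correlation matrix.

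The mfBm is a continuous-time process. We therefore say that two nodes are linked if their paths are dependent given all the other paths. When the Hurst exponents differ, the inverse correlation matrix need not give this graph: two unlinked nodes can have a partial correlation arbitrarily close to one (Section~\ref{sec:ex}). The graph is given by the inverse of a Hermitian matrix $Q$, the coherence matrix, which sampling distorts.

We determine, up to constants, how accurately the network can be estimated. Let $h$ be a lower bound on the Hurst exponents and $K$ an upper bound on the condition number of $Q$. Our main result, Theorem~\ref{th:main}, says that for sparse graphs a path of length $n$ is worth, in the worst case,
\begin{equation}\label{eq:N}
N=n_K\min\Big\{1,\frac{n_K}{\log n}\Big\}^{4h+1},\qquad n_K=\frac{n}{K^{1/(2h+1)}},
\end{equation}
independent observations. There are three conclusions.

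First, for bounded $K$ we have $N\asymp n$. Long memory, unknown exponents and time asymmetry then cost only a constant factor. A graph with bounded degrees and edge strengths bounded below is recovered from $O(\log p)$ samples, in polynomial time.

Second, the factor $K^{1/(2h+1)}$ cannot be avoided, although independent Gaussian data need no assumption on the condition number \cite{MVL}. The reason is that aliasing acts as an additive noise. It hides a nearly exact relation between components at all frequencies above $K^{-1/(2h+1)}$.

Third, the lowest $\log n$ or so Fourier frequencies cannot be used either, because such a relation is nonlocal in time and the record is finite. This produces the second factor in (\ref{eq:N}).

For independent observations with bounded condition number, the rate $\sqrt{\log p/n}+d\log p/n$ is due to Ren, Sun, Zhang and Zhou \cite{RSZZ}. We borrow their pairwise regressions and the form of their least favourable mixture. The sample size needed for graph recovery in the independent case is studied in \cite{WWR,MVL}. For the mfBm, the estimators of \cite{AC} and those of Bibinger, Yu and Zhang \cite{BYZ} are analysed in fixed dimension. The closest high-dimensional work is that of Baek, D\"uker and Pipiras \cite{BDP}. Their long-run precision matrix corresponds to $Q^{-1}$, but their setting is semiparametric and their rates are those of a shrinking frequency band. The recent papers \cite{DKB,Tug,ZZW} concern graphs of discrete-time series. The exponent $1/(2h+1)$ is familiar from the scalar fBm observed with noise \cite{GH}; here there is no measurement noise. We know of no earlier minimax result for the network of an mfBm.

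Section~\ref{sec:model} describes the model and the filters, and Section~\ref{sec:est} the estimator. The results are stated in Section~\ref{sec:conv} and illustrated by two examples in Section~\ref{sec:ex}. The proofs are collected in the last section.

Throughout, $0<h\le\bar h<1$ are fixed and $n,p\ge3$. Positive constants $c,C,\dots$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $h$ and $\bar h$. We write $\ii=\sqrt{-1}$.

\section{Multivariate fBm, network, filters}\label{sec:model}

\subsection{The mfBm and its network}

We use the spectral representation of the mfBm \cite{ACLP,DP}:
\begin{equation}\label{eq:spec}
x_i(t)=s_i\int_\R(e^{\ii\omega t}-1)|\omega|^{-H_i-1/2}Z_i(d\omega),\qquad i=1,\dots,p .
\end{equation}
Here $s_i>0$ and $Z(-d\omega)=\overline{Z(d\omega)}$. On $\omega>0$, $Z$ is a circular complex Gaussian white noise with $\E[Z(d\omega)Z(d\omega)^*]=Q\,d\omega$. The coherence matrix $Q$ is Hermitian with unit diagonal, and we assume it positive definite. With the parameters $(\sigma,\rho,\eta)$ of \cite{AC}, and for $\alpha=H_i+H_j\neq1$,
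\[
2\pi s_is_jQ_{ij}=\sigma_i\sigma_j\Gamma(\alpha+1)\big(\rho_{ij}\sin\tfrac{\pi\alpha}2+\ii\eta_{ij}\cos\tfrac{\pi\alpha}2\big).
\]
We work only with (\ref{eq:spec}), so the case $\alpha=1$ is included. The process is time reversible exactly when $Q$ is real. We observe $x(1),\dots,x(n)$.

Put $\Theta=Q^{-1}$. The \emph{partial coherences} are $\Pi_{ij}=-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$, $i\ne j$. The \emph{network} is the graph with edges $\{i,j\}$ such that $\Pi_{ij}\neq0$.

For $I=\{i,j\}$, let $u=u^{ij}$ and $v=u^{ji}$ be the two columns of $\Theta_{\cdot I}\Theta_{II}^{-1}$. They are supported by $I$ and its neighbours, and
\begin{equation}\label{eq:u}
u_i=1,\quad u_j=0,\quad (Qu)_k=0\ \ (k\notin I),\qquad \Pi_{ij}=\frac{u^*Qv}{\sqrt{u^*Qu\;v^*Qv}} .
\end{equation}
So $u^*Z$ and $v^*Z$ are the residuals of $Z_i$ and $Z_j$ given the other noises. The path $(x_k(t))_{t\in\R}$ and the noise $Z_k$ determine each other. Hence, as for stationary series \cite{Dah}, $\Pi_{ij}=0$ if and only if the paths $x_i$ and $x_j$ are independent given the other paths.

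Let $\cC(p,d,K)$ be the class of mfBms with $H\in[h,\bar h]^p$, arbitrary scales $s_i$, a network of maximal degree at most $d$, and $\lambda_{\max}(Q)\le K\lambda_{\min}(Q)$. In this class $K^{-1}\le u^*Qu\le1$. Let $\cC_\kappa(p,d,K)$ be the subclass in which $|\Pi_{ij}|\ge\kappa$ on every edge.

\subsection{Filters}

The filters of \cite{AC} are the same for all components. Ours are matched to the exponent of each component. Let $q=\lceil4\log n\rceil$, and let $\psi$ be the indicator of $[3/2,7/2]$ convolved $q$ times with the uniform density on $[-1/(2q),1/(2q)]$. This classical cutoff \cite[Section 1.3]{Hor} is supported by $[1,4]$, equals $1$ on $[2,3]$, and satisfies $\|\psi^{(k)}\|_\infty\le(2q)^k$ for $0\le k\le q$.

For a frequency $b\in(0,1/2]$, let $\mu$ be the probability measure on $[b,4b]$ whose density $\mu'$ is proportional to $\psi(\omega/b)^2$. Then $\mu'\le1/b$, and $\mu'\ge1/(3b)$ on $[2b,3b]$. Put $\tau=\log(\omega/b)$. For $a\in[h,\bar h]$ and an integer $r\ge0$, define
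\[
g_{a,r}(k)=\frac1{2\pi}\int_b^{4b}\frac{\sqrt{\mu'(\omega)}\,\omega^{a+1/2}\,\tau^r}{1-e^{-\ii\omega}}\,e^{\ii\omega k}\,d\omega,\qquad k\in\mathbb Z .
\]

\begin{lem}\label{lem:filter}
We have $|g_{a,r}(k)|\le C^{r+1}\min\{1,(4q/(b|k|))^q\}$. If $nb\ge36q$, then $\bar g(k)=\sup_{a,\,r\le2}|g_{a,r}(k)|$ satisfies $\sum_{|k|>n/3}\bar g(k)\le Cn^{-3}$.
\end{lem}

\section{Estimation method}\label{sec:est}

\subsection{Basic identities}

Let $\Delta x(t)=x(t)-x(t-1)$. For $\omega\in[b,4b]$, put
\[
D_l(\omega)=\mathrm{diag}\big((\omega/|\omega+2\pi l|)^{H_i+1/2}\big),\qquad W(d\omega)=\sum_{l\in\mathbb Z}D_l(\omega)Z(d\omega+2\pi l).
\]
By (\ref{eq:spec}), for integer $t$,
\begin{equation}\label{eq:ideal}
\sum_{k\in\mathbb Z}g_{H_i,r}(k)\Delta x_i(t-k)=s_i\int e^{\ii\omega t}\sqrt{\mu'(\omega)}\,\tau^r\,W_i(d\omega).
\end{equation}
Since $4b<\pi$, the noise $W$ is circular. Its covariance density is $Q+\cA_{H,\omega}(Q)$, where
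\[
\cA_{H,\omega}(M)=\sum_{l\ge1}D_lMD_l+\sum_{l\le-1}D_lM^{t}D_l
\]
is the aliasing term. This map commutes with taking principal submatrices, and with $M\mapsto DMD$ for real diagonal $D$. For $l\neq0$ we have $\omega/|\omega+2\pi l|\asymp b/|l|$. Hence, as maps on Hermitian matrices with the operator norm, in any dimension,
\begin{equation}\label{eq:A}
\|\cA_{H,\omega}\|\le Cb^{2h+1},\qquad \|\cA_{H,\omega}-\cA_{H',\omega}\|\le Cb^{2h+1}\log(1/b)\max_i|H_i-H_i'|
\end{equation}
for $H,H'\in[h,\bar h]^p$. Write $\bar\cA_H=\int\cA_{H,\omega}\,d\mu$. We fix $b_0\le1/2$ such that the first bound in (\ref{eq:A}) is at most $1/2$ for $b\le b_0$.

\subsection{Methodology}

Given $d$ and $b\le b_0$, the estimator is computed in four steps.

\medskip\noindent\emph{1. Pilot exponents.} We use the componentwise estimator of \cite{AC} with two dilations. Let $V_{i,m}$ be the empirical mean of $(x_i(t)-2x_i(t-m)+x_i(t-2m))^2$. Let $\widehat H_i$ be the projection of $\frac12\log_2(V_{i,2}/V_{i,1})$ on $[h,\bar h]$.

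\medskip\noindent\emph{2. Filtering.} For $r=0,1,2$ and $t$ in $T=\mathbb Z\cap(n/3,2n/3]$, put
\[
y_{i,r}(t)=\sum_{|k|\le n/3}g_{\widehat H_i,r}(k)\Delta x_i(t-k),\qquad \Gh_{(i,r),(j,r')}=\frac1{|T|}\sum_{t\in T}y_{i,r}(t)\overline{y_{j,r'}(t)} .
\]

\noindent\emph{3. Removal of aliasing.} Let $[\Gh]$ be the $p\times p$ block with $r=r'=0$. Put
\[
\widetilde Q=(\mathrm{Id}+\bar\cA_{\widehat H})^{-1}[\Gh],\qquad
\Gt_{(i,r),(j,r')}=\Gh_{(i,r),(j,r')}-\int\tau^{r+r'}\cA_{\widehat H,\omega}(\widetilde Q)_{ij}\,d\mu .
\]
The inversion simply rescales the real and imaginary parts of each entry.

\medskip\noindent\emph{4. Regression.} Identify $f=(f_{i,r})\in\mathbb C^{3p}$ with the vector polynomial $\sum f_{i,r}\tau^re_i$, and write $\Gt(f,g)=f^*\Gt g$. For $i\ne j$, let $\hat f^{ij}$ minimize $\Gt(f,f)$ over all $f$ such that $f-e_i$ is supported by at most $2d$ nodes outside $\{i,j\}$. Put
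\begin{equation}\label{eq:Pihat}
\widehat\Pi_{ij}=\frac{\Gt(\hat f^{ij},\hat f^{ji})}{\sqrt{\Gt(\hat f^{ij},\hat f^{ij})\,\Gt(\hat f^{ji},\hat f^{ji})}} .
\end{equation}
We project this number on the unit disc, and set it to $0$ if it is undefined.

\medskip
The regressors with $r=1,2$ serve the following purpose. When $K$ is large, the pilot error can be much larger than the residuals, whose standard deviation may be only $K^{-1/2}$. These regressors absorb the first two orders of the pilot error, and the third order is small enough.

Step 4 takes time polynomial in $p$ for fixed $d$. There is also a convex version, modelled on the Dantzig selector \cite{CT}, whose cost is polynomial whatever $d$ is. Let $w_k^2=[\Gh]_{kk}$ and let $\xi>0$ be a threshold. Minimize $\sum_{k,r}w_k|f_{k,r}|$ over all $f$ with $f-e_i$ supported outside $\{i,j\}$ and
\begin{equation}\label{eq:dantzig}
|\Gt(\tau^re_k,f)|\le\xi w_iw_k\qquad(k\notin\{i,j\},\ r\le2).
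\end{equation}
We denote by $\widehat\Pi^{\rm cvx}$ the result of (\ref{eq:Pihat}) with these minimizers.

\section{Convergence analysis}\label{sec:conv}

Write $\|\widehat\Pi-\Pi\|_{\max}=\max_{i\ne j}|\widehat\Pi_{ij}-\Pi_{ij}|$. We begin with a bound for a general frequency $b$.

\begin{prop}\label{prop:up}
There are constants $C_0,C_1,C$ with the following property. Let $d,K\ge1$, $C_0\log n/n\le b\le b_0$ and $L\ge\log p$, and put
\[
\varepsilon=(1+Kb^{2h+1})\sqrt{L/(nb)} .
\]
For every process in $\cC(p,d,K)$, with probability at least $1-Ce^{-L}$:

$(i)$ $\|\widehat\Pi-\Pi\|_{\max}\le C(\varepsilon+d\varepsilon^2)$;

$(ii)$ $\|\widehat\Pi^{\rm cvx}-\Pi\|_{\max}\le C(\varepsilon+K^2d\varepsilon^2)$, for the threshold $\xi=C_1\varepsilon$.
\end{prop}

Our main result shows that $(i)$ is optimal for the choice
\begin{equation}\label{eq:b}
b=\max\{b_0K^{-1/(2h+1)},\ C_0\log n/n\}.
\end{equation}
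If this exceeds $b_0$, which happens only for bounded $n$, we take $\widehat\Pi=0$.

\begin{theo}\label{th:main}
Let $d\ge3$, $p\ge d^3$ and $K\ge24$, and let $N$ be given by (\ref{eq:N}).

$(i)$ With the infimum taken over all estimators based on $x(1),\dots,x(n)$,
\[
\inf_{\check\Pi}\ \sup_{\cC(p,d,K)}\E\|\check\Pi-\Pi\|_{\max}\ \asymp\ \min\Big\{1,\ \sqrt{\frac{\log p}{N}}+\frac{d\log p}{N}\Big\}.
\]
The rate is attained by $\widehat\Pi$ with the choice (\ref{eq:b}).

$(ii)$ Let $0<\kappa\le1/4$. If $N\ge C(\kappa^{-2}+d\kappa^{-1})\log p$, then for every process in $\cC_\kappa(p,d,K)$ the graph $\{|\widehat\Pi_{ij}|>\kappa/2\}$ equals the network with probability at least $1-1/p$. If $N\le c\kappa^{-2}\log p$, every estimator of the network fails with probability at least $1/3$ for some process in $\cC_\kappa(p,d,K)$.

The lower bounds remain valid if the exponents and the scales are known. When $h<\bar h$, they also remain valid among time-reversible processes.
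\end{theo}

Suppose that $\kappa\le\min(1/4,1/d)$, and put $\cL=\kappa^{-2}\log p$. The two conditions in $(ii)$ then match. The length of path needed to recover the network is of order
\begin{equation}\label{eq:nstar}
K^{\frac1{2h+1}}\,\max\Big\{\cL,\ \cL^{\frac1{4h+2}}(\log K)^{\frac{4h+1}{4h+2}}\Big\}.
\end{equation}
For $\kappa>1/d$ the two conditions differ by a factor of order $d\kappa$, and we do not close this gap. Note also that the estimator uses the bounds $h,\bar h,d,K$ that define the class. For bounded $K$, the convex version has the optimal rate with high probability.

The lower bounds rest on an inequality for two components. Set $\varphi=0$ if $h<\bar h$, and $\varphi=\pi/2$ if $h=\bar h$. Let $\varrho\in[2^{-1/2},1]$. Let $z=(z_1,z_2)$ be a pair of real sequences on $\{0,\dots,n\}$, each with zero sum. Put $P_i(\omega)=\sum_tz_i(t)e^{\ii\omega t}$ and
\[
U(z)=2\int_0^\infty\big|P_1\,\omega^{-\bar h-1/2}+\varrho e^{\ii\varphi}P_2\,\omega^{-h-1/2}\big|^2d\omega,\qquad
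V(z)=2\int_0^\infty|P_2|^2\omega^{-2h-1}d\omega .
\]
Thus $U$ is the variance of a linear statistic of the samples of two perfectly coherent components. The next result says how far such a statistic must be from exact cancellation.

\begin{prop}\label{prop:cancel}
For all such $z$,
\[
(i)\quad U(z)\ge c\sum_tz_2(t)^2,\qquad\qquad(ii)\quad U(z)\ge c\Big(\frac{\log n}{n}\Big)^{2h+1}V(z).
\]
\end{prop}

Part $(i)$ expresses aliasing. The logarithm in $(ii)$ comes from unique continuation. It is akin to the stability estimates for the truncated Hilbert transform in \cite{APS}.

\section{Examples}\label{sec:ex}

\subsection{The inverse correlation matrix can give the wrong network}

Take $p=3$, $H_1=H_3\neq H_2$, $Q_{12}=Q_{23}=a\in(0,1)$ and $Q_{13}=a^2$. Then $\Theta_{13}=0$, and the network is the chain $1-2-3$. Let $\vartheta<1$ be the cosine of the angle between $|\omega|^{-H_1-1/2}$ and $|\omega|^{-H_2-1/2}$ in $L^2(|e^{\ii\omega}-1|^2d\omega)$. By (\ref{eq:spec}), $\rho_{12}=\rho_{23}=a\vartheta$ and $\rho_{13}=a^2$. The partial correlation of the unlinked nodes is therefore
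\[
\frac{a^2(1-\vartheta^2)}{1-a^2\vartheta^2}.
\]
It is positive, and tends to $1$ as $a\to1$.

The same computation applies to the spectral density of the sampled increments at a frequency $\omega\in(0,\pi)$, with the counting measure on $\omega+2\pi\mathbb Z$ in the definition of $\vartheta$. So the graph of the sampled series also contains the false edge.

\subsection{A case where the condition number does not matter}

Suppose that all exponents equal a known $h$ and that the process is known to be reversible. The covariance of the sample is then a Kronecker product. Whitening in time gives $n$ independent vectors with correlation matrix $Q$. By \cite{MVL}, $O(d\kappa^{-2}\log p)$ samples recover the network for every $K$.

Theorem~\ref{th:main} shows that both assumptions are needed. Allowing two different exponents, or allowing time asymmetry, brings in the factor $K^{1/(2h+1)}$.

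\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:filter}}

Substituting $\omega=b\nu$ gives
\[
g_{a,r}(k)=\frac{b^a}{2\pi\|\psi\|_2}\int\psi(\nu)\chi(\nu)e^{\ii bk\nu}d\nu,\qquad \chi(\nu)=\frac{b\,\nu^{a+1/2}(\log\nu)^r}{1-e^{-\ii b\nu}} .
\]
The function $\chi$ is holomorphic and bounded by $C^{r+1}$ within distance $1/2$ of $[1,4]$. By Cauchy's estimates, $|\chi^{(l)}|\le C^{r+1}(2q)^l$ on $[1,4]$ for $l\le q$. Hence $|(\psi\chi)^{(q)}|\le C^{r+1}(4q)^q$, and $q$ integrations by parts give the first bound. If $nb\ge36q$, the tail sum is at most $C3^{-q}\sum_{|k|>n/3}(n/(3|k|))^q\le Cn3^{-q}\le Cn^{-3}$. \qed

\subsection{Proof of Proposition~\ref{prop:up}}

All errors are at most $2$, so we may assume that $d\varepsilon^2$ is smaller than a suitable constant. We take $C_0$ so that $nb\ge36q$. Put
\[
\Lambda=\lambda_{\max}(Q)\ge1,\quad A=1+Kb^{2h+1},\quad\delta=\sqrt{L/n},\quad\varepsilon_0=\sqrt{L/(nb)}=\varepsilon/A .
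\]
Since $\delta=\varepsilon_0\sqrt b$ and $K\le Ab^{-3}$,
\begin{equation}\label{eq:num}
\delta\le\varepsilon_0,\qquad\delta\log(1/b)\le\varepsilon_0,\qquad\delta^3\sqrt{dKA}\le\varepsilon\,\varepsilon_0^2\sqrt d\le\varepsilon .
\end{equation}
For continuous $f,g:[b,4b]\to\mathbb C^p$, define
\[
\langle f,g\rangle=\int f^*Qg\,d\mu,\quad\|f\|^2=\langle f,f\rangle,\quad|f|^2=\int f^*f\,d\mu,\quad\|f\|_+^2=\|f\|^2+\Lambda b^{2h+1}|f|^2 .
\]
Then
\begin{equation}\label{eq:norms}
\|f\|^2\le\Lambda|f|^2\le K\|f\|^2,\qquad\|f\|_+^2\le\min\{A\|f\|^2,\ 2\Lambda|f|^2\}.
\end{equation}
Let $\cP_k$ be the space of vector polynomials in $\tau$ of degree at most $k$. We call a family of functions \emph{sparse} if they are all supported by one set of at most $8d$ nodes.

The bounds on $\mu'$ have two consequences. On $\cP_4$, the norm $|f|$ is equivalent to the Euclidean norm of the coefficients. Also, a nonnegative polynomial in $\tau$ of degree at most $8$ is bounded on $[b,4b]$ by $C$ times its $\mu$-integral. With (\ref{eq:A}), this gives
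\begin{equation}\label{eq:sup}
m(f)^2:=\sup_\omega f^*\big(Q+\cA_{H,\omega}(Q)\big)f\le C\|f\|_+^2,\qquad f\in\cP_4 .
\end{equation}

\medskip\noindent\emph{Step 1: concentration for the true exponents.} Put
\[
Y_f(t)=\int e^{\ii\omega t}\sqrt{\mu'}\,f^*W(d\omega),\qquad\Gamma^0(f,g)=\frac1{|T|}\sum_{t\in T}Y_f(t)\overline{Y_g(t)} .
\]
Then
\begin{equation}\label{eq:G0}
\Gamma^0(f,g)=\langle f,g\rangle+\int f^*\cA_{H,\omega}(Q)g\,d\mu+X(f,g),
\end{equation}
where $X$ is a centred Hermitian form.

The stationary series $Y_f$ has variance at most $m(f)^2$ and spectral density at most $m(f)^2/b$. So the eigenvalues $\ell_k$ of its covariance matrix on $T$ satisfy $\ell_k\le2\pi m(f)^2/b$ and $\sum\ell_k\le|T|m(f)^2$. The variable $|T|X(f,f)$ is a sum of independent centred standard exponential variables with weights $\ell_k$. Bernstein's inequality and polarization give the moment bound
\begin{equation}\label{eq:mom}
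\|X(f,g)\|_{\mathrm L^\gamma}\le C\,m(f)\,m(g)\sqrt{\gamma/(nb)},\qquad2\le\gamma\le nb .
\end{equation}

For a form $B$, write $[B]$ for the matrix $(B(e_i,e_j))$. Define
\[
\Xi=(\mathrm{Id}+\bar\cA_H)^{-1}[X],\qquad\Xt(f,g)=X(f,g)-\int f^*\cA_{H,\omega}(\Xi)g\,d\mu .
\]
By (\ref{eq:G0}), $[\Gamma^0]=(\mathrm{Id}+\bar\cA_H)(Q+\Xi)$.

Give a random matrix $M$ the norm $\sup\|v^*Mw\|_{\mathrm L^\gamma}$, over deterministic unit vectors $v,w$. Transposition preserves this norm, so the first bound in (\ref{eq:A}) holds for it too. By (\ref{eq:norms}), (\ref{eq:sup}) and (\ref{eq:mom}), the norm of $[X]$ is at most $C\Lambda\sqrt{\gamma/(nb)}$. The same then holds for $\Xi$. Minkowski's inequality yields, for $f,g\in\cP_4$,
\begin{equation}\label{eq:mom2}
\|X(f,g)\|_{\mathrm L^\gamma}+\|\Xt(f,g)\|_{\mathrm L^\gamma}\le C\|f\|_+\|g\|_+\sqrt{\gamma/(nb)} .
\end{equation}

A random variable exceeds $e$ times its $\mathrm L^\gamma$ norm with probability at most $e^{-\gamma}$. Put $\delta_i=\widehat H_i-H_i$. With probability at least $1-Ce^{-L}$, the following statements hold together.

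\begin{enumerate}
\item[(a)] \emph{For sparse $f,g\in\cP_4$, $|X(f,g)|+|\Xt(f,g)|\le C\sqrt d\,\varepsilon_0\|f\|_+\|g\|_+$. In particular, $\Gamma^0(f,f)\le C\|f\|_+^2$.}

There are at most $p^{8d}$ supports to consider. For each, the unit sphere of $\|\cdot\|_+$ has a $1/4$-net with at most $C^d$ points. Apply (\ref{eq:mom2}) on these nets with $\gamma=CdL$, which is at most $nb$.

\item[(b)] \emph{$|\Xt(f,g)|\le C\varepsilon\|f\|\|g\|$ for all $f,g$ in the family $\mathcal F$ of the vectors $u^{ij}$ and the functions $\tau^re_k$, $r\le2$.}

Apply (\ref{eq:mom2}) with $\gamma=5L$ to these $O(p^4)$ pairs, and use (\ref{eq:norms}).

\item[(c)] \emph{$\Gamma^0(\tau^ke_i,\tau^ke_i)\le C4^k$ for all $i$ and all $k\ge0$.}

We have $m(\tau^ke_i)^2\le C(\log4)^{2k}\le C2^k$. By (\ref{eq:mom}), $\sum_k4^{-k}\Gamma^0(\tau^ke_i,\tau^ke_i)$ has bounded norm in $\mathrm L^{2L}$.

\item[(d)] \emph{For all $i$, the quadratic mean over $t\in T$ of $\sum_{|k|>n/3}\bar g(k)|\Delta x_i(t-k)|/s_i$ is at most $C\sqrt L\,n^{-3}$.}

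By Lemma~\ref{lem:filter} and Minkowski's inequality, its norm in $\mathrm L^{2L}$ satisfies such a bound.

\item[(e)] \emph{$\max_i|\delta_i|\le C\delta$.}

The second differences in $V_{i,m}$ have spectral density $s_i^2|1-e^{-\ii m\omega}|^4\sum_l|\omega+2\pi l|^{-2H_i-1}\le Cs_i^2$, and variance at least $cs_i^2$. The argument for (\ref{eq:mom}) shows that $V_{i,m}/\E V_{i,m}=1+O(\delta)$ for all $i$ and $m=1,2$. Finally, $\E V_{i,2}=2^{2H_i}\E V_{i,1}$.
\end{enumerate}

The rest of the proof is deterministic and takes place on this event.

\medskip\noindent\emph{Step 2: the effect of the pilot.} The estimators do not change if each $y_{i,r}$ is multiplied by a positive number depending only on $i$. We therefore divide $y_{i,r}$ by $s_ib^{\delta_i}$.

Since $\omega^{\delta_i}=b^{\delta_i}e^{\delta_i\tau}$, we have $g_{\widehat H_i,r}=b^{\delta_i}\sum_{k\ge0}\delta_i^k\,g_{H_i,r+k}/k!$. By Lemma~\ref{lem:filter}, this series converges absolutely in $\ell^1$. So (\ref{eq:ideal}) gives, almost surely,
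\[
y_{i,r}(t)=\sum_{k\ge0}\frac{\delta_i^k}{k!}Y_{\tau^{r+k}e_i}(t)+\text{truncation error}.
\]
By (d) and $b^{-\delta_i}\le n$, the truncation error has quadratic mean $O(\delta^3)$ over $T$. By (c) and (e), so does the sum of the terms with $k\ge3$.

Let $E=\mathrm{diag}(e^{\delta_i\tau})$ and $\mathsf T(s)=1+s+s^2/2$. For $f\in\cP_2$, put $f^\circ=\mathrm{diag}(\mathsf T(\delta_i\tau))f\in\cP_4$. Then
\[
|Ef|\asymp|f|,\qquad|Ef-f^\circ|\le C\delta^3|f|,\qquad|f^\circ-f|\le C\delta|f| .
\]
By (\ref{eq:num}) and (\ref{eq:norms}),
\begin{equation}\label{eq:circ}
\Lambda|f|^2\le CK\|Ef\|^2,\qquad\|Ef-f^\circ\|\le C\varepsilon\|Ef\| .
\end{equation}

Let $f,g\in\cP_2$ be sparse, with common support $S$. The expansion above shows that $f^*y(t)-Y_{f^\circ}(t)$ has quadratic mean at most $C\delta^3\sqrt d\,|f|$. With (a), we obtain
\[
|\Gh(f,g)-\Gamma^0(f^\circ,g^\circ)|\le C\delta^3\sqrt d\,\big(|f|\,\|g^\circ\|_++|g|\,\|f^\circ\|_+\big)+C\delta^6d\,|f||g| .
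\]
We insert in turn the two bounds on $\|\cdot\|_+$ from (\ref{eq:norms}). In the second case we also use (a) to replace $f^\circ,g^\circ$ by $f,g$. This gives
\begin{align}
|\Gh(f,g)-\Gamma^0(f^\circ,g^\circ)|&\le C\varepsilon\|Ef\|\|Eg\|,\label{eq:rel}\\
|\Gh(f,g)-\Gamma^0(f,g)|&\le C\delta\Lambda|f||g| .\label{eq:abs}
\end{align}

\medskip\noindent\emph{Step 3: the aliasing correction.} We restrict all matrices to $S\times S$. By (a) and (\ref{eq:abs}), $[\Gamma^0]$ has operator norm $O(\Lambda)$, and $[\Gh]-[\Gamma^0]$ has operator norm $O(\delta\Lambda)$. By (\ref{eq:A}), (\ref{eq:num}) and (e), $\|\cA_{\widehat H,\omega}-\cA_{H,\omega}\|\le C\varepsilon_0b^{2h+1}$. Hence, in operator norm,
\[
Q+\Xi=O(\Lambda),\quad\widetilde Q-(Q+\Xi)=O(\varepsilon_0\Lambda),\quad\cA_{\widehat H,\omega}(\widetilde Q)-\cA_{H,\omega}(Q+\Xi)=O(\varepsilon_0\Lambda b^{2h+1}).
\]
Using $|f^\circ-f|\le C\delta|f|$ and (\ref{eq:circ}), we get
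\[
\Big|\int f^*\cA_{\widehat H,\omega}(\widetilde Q)g\,d\mu-\int f^{\circ*}\cA_{H,\omega}(Q+\Xi)g^\circ d\mu\Big|\le C\varepsilon_0\Lambda b^{2h+1}|f||g|\le C\varepsilon\|Ef\|\|Eg\| .
\]
We combine this with (\ref{eq:G0}), (\ref{eq:circ}) and (\ref{eq:rel}). For all sparse $f,g\in\cP_2$,
\begin{equation}\label{eq:key}
\Gt(f,g)=\langle Ef,Eg\rangle+\Xt(f^\circ,g^\circ)+O(\varepsilon)\|Ef\|\|Eg\| .
\end{equation}
In particular, by (a) and (\ref{eq:norms}),
\begin{equation}\label{eq:iso}
|\Gt(f,g)-\langle Ef,Eg\rangle|\le C\sqrt d\,\varepsilon\,\|Ef\|\|Eg\| .
\end{equation}
So $\Gt(f,f)\ge\frac12\|Ef\|^2$ for sparse $f$, and the minimizers $\hat f^{ij}$ exist.

\medskip\noindent\emph{Step 4: proof of $(i)$.} Fix $i\ne j$, and let $u,v$ be as in (\ref{eq:u}). Put
\[
f_u=\sum_ku_k\mathsf T((\delta_i-\delta_k)\tau)\,e_k,\qquad f_v=\sum_kv_k\mathsf T((\delta_j-\delta_k)\tau)\,e_k .
\]
These are admissible in the minimizations that define $\hat f^{ij}$ and $\hat f^{ji}$. We have $|Ef_u-e^{\delta_i\tau}u|\le C\delta^3|u|$, and $e^{\delta_i\tau}$ is a scalar. Therefore
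\[
\|Ef_u-u\|\le C(\delta^3\sqrt K+\delta)\|u\|\le C\varepsilon\|u\| .
\]
By (\ref{eq:circ}), also $\|f_u^\circ-u\|\le C\varepsilon\|u\|$. The same bounds hold for $f_v$ and $v$. They also hold with both $f_u$ and $u$ replaced by $\tau^re_k$.

In (\ref{eq:key}), we may thus replace these functions by the corresponding elements of $\mathcal F$, using (a). We then apply (b). This gives
\begin{align}
\Gt(f_w,f_{w'})&=w^*Qw'+O(\varepsilon)\|w\|\|w'\|,&&w,w'\in\{u,v\},\label{eq:oracle}\\
|\Gt(\tau^re_k,f_w)|&\le C\varepsilon\|w\|,&&w\in\{u,v\},\ k\notin\{i,j\},\ r\le2.\label{eq:score}
\end{align}
In the second line we used $(Qw)_k=0$.

Let $D_u=\hat f^{ij}-f_u$ and $D_v=\hat f^{ji}-f_v$. The four functions $f_u,f_v,D_u,D_v$ are sparse, because together they involve at most $6d+2$ nodes. Each $D_{w'}$ is supported outside $\{i,j\}$, so $\langle w,ED_{w'}\rangle=0$. By (\ref{eq:iso}),
\[
|\Gt(f_w,D_{w'})|\le C\sqrt d\,\varepsilon\,\|w\|\,\|ED_{w'}\| .
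\]
Minimality gives $\Gt(D_w,D_w)\le2|\Gt(f_w,D_w)|$, and hence $\|ED_w\|\le C\sqrt d\,\varepsilon\|w\|$. Expanding the form and using (\ref{eq:oracle}), we find
\begin{equation}\label{eq:final}
\Gt(f_w+D_w,\,f_{w'}+D_{w'})=w^*Qw'+O(\varepsilon+d\varepsilon^2)\|w\|\|w'\|,\qquad w,w'\in\{u,v\}.
\end{equation}
Comparing (\ref{eq:Pihat}) with (\ref{eq:u}) proves $(i)$.

\medskip\noindent\emph{Step 5: proof of $(ii)$.} We may assume that $K^2d\varepsilon^2$ is small. Applying (\ref{eq:rel}), (\ref{eq:G0}) and (a) to $e_k$ shows that the weights $w_k$ lie between two positive constants. By (\ref{eq:score}) and $\|u\|,\|v\|\le1$, the functions $f_u$ and $f_v$ satisfy the constraints (\ref{eq:dantzig}) of their programs if $C_1$ is large.

Let $D$ be the difference between a minimizer and the corresponding $f_w$. Write $|D|_1$ for the $\ell^1$ norm of its coefficients. Since $f_w$ has $O(d)$ nonzero coefficients, minimality gives $|D|_1\le C\sqrt d\,|D|$.

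Split $D$ into blocks $D^l$ of $d$ coefficients, in decreasing order of modulus. Then $\sum_l|D^l|\le C(|D|+|D|_1/\sqrt d)\le C|D|$. Applying (\ref{eq:iso}) to each pair of blocks gives
\[
\big|\Gt(D,D)-\|ED\|^2\big|\le C\sqrt d\,\varepsilon\Lambda|D|^2\le CK\sqrt d\,\varepsilon\|ED\|^2 .
\]
Thus $\Gt(D,D)\ge c|D|^2/K$. The constraints give $\Gt(D,D)\le C\varepsilon|D|_1$, so $|D|_1\le CKd\varepsilon$.

By the constraints again, every term containing $D_u$ or $D_v$ in the expansion of the left side of (\ref{eq:final}) is $O(Kd\varepsilon^2)$. Since $\|w\|\|w'\|\ge1/K$, (\ref{eq:final}) holds with $K^2d\varepsilon^2$ in place of $d\varepsilon^2$. \qed

\subsection{Proof of Proposition~\ref{prop:cancel}}

Put $\Delta=\bar h-h\in[0,1)$.

$(i)$ For $\omega\in[2\pi,4\pi]$, let $\omega'=\omega+2\pi$ if $\Delta>0$, and $\omega'=8\pi-\omega$ if $\Delta=0$. In both cases $\omega'$ ranges over $[4\pi,6\pi]$. We have $P_i(\omega')=P_i(\omega)$ in the first case and $P_i(\omega')=\overline{P_i(\omega)}$ in the second. The sum of the integrands of $U$ at $\omega$ and $\omega'$ is therefore at least a constant times
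\[
|P_1+\varrho\omega^\Delta P_2|^2+|P_1+\varrho\omega'^\Delta P_2|^2\qquad\text{or}\qquad|P_1+\ii\varrho P_2|^2+|P_1-\ii\varrho P_2|^2,
\]
respectively. Both expressions are at least $c|P_2(\omega)|^2$. Parseval's identity proves $(i)$.

$(ii)$ We may assume that $V(z)=2$ and $U(z)=2\nu$ with $\nu\le1$. Define
\[
F_1(\zeta)=n^{\bar h}P_1(\zeta/n),\quad F_2(\zeta)=n^hP_2(\zeta/n),\quad f_1=F_1\,\zeta^{-\bar h-1/2},\quad f_2=F_2\,\zeta^{-h-1/2},
\]
with $0\le\arg\zeta\le\pi$ in the powers. The $F_i$ are entire, vanish at $0$, and are bounded in the upper half-plane. So the $f_i$ belong to the Hardy space $H^2$ of that half-plane. A change of variables gives
\[
\int_0^\infty|f_2|^2=1,\qquad\int_0^\infty|f_1+\varrho e^{\ii\varphi}f_2|^2=\nu .
\]
Since $|f_i|$ is even on $\R$, both $f_i$ have $H^2$ norm at most $C$. Put
\[
\Psi_+=f_1+\varrho e^{\ii\varphi}f_2,\qquad\Psi_-=f_1+\varrho e^{-\ii\varphi-\ii\pi\Delta}f_2 .
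\]
The sequences $z_i$ are real, so $\Psi_-(-s)=e^{-\ii\pi(\bar h+1/2)}\overline{\Psi_+(s)}$ for $s>0$. Thus $\Psi_+$ has squared norm $\nu$ on $\R_+$, and $\Psi_-$ has squared norm $\nu$ on $\R_-$. Moreover $|\Psi_+-\Psi_-|\ge c|f_2|$, because $2\varphi+\pi\Delta\notin2\pi\mathbb Z$.

Let $M\ge1$ and $|\zeta-\ii M|\le M/2$. Seen from $\zeta$, each half-line has harmonic measure at least $1/3$, and the Poisson kernel is at most $2/\pi$. We bound $\log|\Psi_\pm(\zeta)|$ by its Poisson integral and apply Jensen's inequality on each half-line. This gives $|\Psi_\pm(\zeta)|^2\le C\nu^{1/3}$. Hence
\[
|F_2(\zeta)|\le C\nu^{1/6}M^{3/2}\qquad\text{for }|\zeta-\ii M|\le M/2 .
\]

We also need a global bound. Write $F_2(\zeta)=\int\chi(t)e^{\ii\zeta t}\,\varpi(dt)$. Here $\varpi$ is a measure on $[0,1]$, and $\chi$ is a fixed smooth function equal to $1$ on $[0,1]$ and supported by $[-1,2]$. By Parseval's identity and the Cauchy--Schwarz inequality, $|F_2(\zeta)|$ is at most $C\|f_2\|_{L^2(\R)}$ times the Sobolev norm of order $2$ of $\chi e^{\ii\zeta\cdot}$. Thus $|F_2(\zeta)|\le Ce^{3|\zeta|}$ on $\mathbb C$.

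Apply Hadamard's three-circle theorem with centre $\ii M$ and radii $M/2$, $2M$, $8M$. It gives $|F_2|\le C\nu^{1/12}e^{CM}$ on the disc $|\zeta|\le M$. Since $F_2(0)=0$, Schwarz's lemma yields
\[
\int_0^M|f_2|^2\le C\nu^{1/6}e^{CM}.
\]
On the other hand, the periodicity of $P_2$ and part $(i)$ give
\[
\int_M^\infty|f_2|^2=\int_{M/n}^\infty|P_2|^2\omega^{-2h-1}d\omega\le C\nu\big(1+(n/M)^{2h+1}\big).
\]
Adding the two bounds, we find a constant $C_2$ such that
\[
1\le C_2\nu^{1/6}e^{C_2M}+C_2\nu\big(1+(n/M)^{2h+1}\big)\qquad\text{for all }M\ge1 .
\]
The choice $M=1$ settles bounded $n$. Let $n$ be large. If $\nu\ge1/n$, the claim holds because $h>0$. Otherwise take $M=\log n/(12C_2)$. Then $C_2\nu^{1/6}e^{C_2M}+C_2\nu\le1/2$, and so $\nu\ge c(\log n/n)^{2h+1}$. \qed

\subsection{Proof of Theorem~\ref{th:main}}

\emph{Upper bounds.} We may assume that $N$, and hence $n$, exceeds a large constant. Then (\ref{eq:b}) is admissible in Proposition~\ref{prop:up}. We claim that
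\[
\frac{nb}{(1+Kb^{2h+1})^2}\ge cN .
\]
If the maximum in (\ref{eq:b}) is its first term, the left side is at least $b_0n_K/4$. Otherwise $n_K\le C\log n$ and $1+Kb^{2h+1}\le C(\log n/n_K)^{2h+1}$. The left side is then at least $cn_K^{4h+2}/(\log n)^{4h+1}$. This proves the claim.

Thus, for every $L\ge\log p$, the error of $\widehat\Pi$ is at most $C(\sqrt{L/N}+dL/N)$ with probability at least $1-Ce^{-L}$. The estimator does not depend on $L$, so integrating over $L$ gives the upper bound in $(i)$. Taking for $L$ a large constant multiple of $\log p$ gives the first half of $(ii)$.

\medskip\noindent\emph{A family of processes.} Let $\lambda=12/K\le1/2$, $\varrho=\sqrt{1-\lambda}$ and $p'=\lfloor p/2\rfloor$. Let $R$ be a real $p'\times p'$ correlation matrix with spectrum in $[1/2,3/2]$. Take a noise $Z'$ with coherence matrix $R$. Take independent standard noises $Z_1,Z_3,\dots$, independent of $Z'$. On $\omega>0$, set
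\[
Z_{2k}=e^{\ii\varphi}\big(\varrho Z_{2k-1}+\sqrt\lambda\,Z'_k\big),\qquad k\le p' .
\]
Give the odd components the exponent $\bar h$ and the even ones the exponent $h$, and let all $s_i=1$. If $p$ is odd, the last component is an isolated node. The process is reversible when $h<\bar h$.

The condition number of $Q$ is at most $3(1+\varrho)/(1-\varrho)\le12/\lambda=K$. With $\Omega=R^{-1}$,
\[
\Theta_{2k,2l}=\frac{\Omega_{kl}}\lambda,\qquad|\Theta_{2k-1,2l}|=\frac{\varrho|\Omega_{kl}|}\lambda,\qquad\Theta_{2k-1,2l-1}=\mathbf 1_{k=l}+\frac{\varrho^2\Omega_{kl}}\lambda .
\]
So $\Pi_{2k,2l}$ is the partial correlation of $k$ and $l$ under $R$. Since $\Omega_{kk}\ge1$, we have $\Theta_{2k-1,2k-1}\le\Omega_{kk}/\lambda$. Hence the four partial coherences between the pairs $k$ and $l$ have modulus at least $|\Pi_{2k,2l}|/2$, and they all vanish if $\Omega_{kl}=0$. Within a pair the modulus is at least $\varrho$.

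\medskip\noindent\emph{Reduction to independent vectors.} The linear statistics of the $k$th pair are $\sum_tz_1(t)x_{2k-1}(t)+\sum_tz_2(t)x_{2k}(t)$, with $z$ as in Proposition~\ref{prop:cancel}. The zero-sum condition is no restriction, because $x(0)=0$. The covariance form between the pairs $k$ and $l$ is $\mathbf 1_{k=l}U+\lambda R_{kl}V$.

Let $\theta_1,\dots,\theta_{2n}\in[0,1]$ be the eigenvalues of $\lambda V$ relative to the positive definite form $U+\lambda V$. After a linear change of variables that does not depend on $R$, the data become independent vectors with laws
\begin{equation}\label{eq:red}
\mathcal N\big(0,\ I+\theta_r(R-I)\big),\qquad r=1,\dots,2n .
\end{equation}
We claim that
\begin{equation}\label{eq:info}
J:=\sum_r\theta_r^2\le CN .
\end{equation}
By Proposition~\ref{prop:cancel}$(ii)$, every $\theta_r$ is at most $\theta:=\min\{1,C\lambda(n/\log n)^{2h+1}\}$.

Cut $\{0,\dots,n\}$ into consecutive blocks of length $\ell$, the last possibly shorter. The $z$ for which $z_2$ has zero sum on every block form a subspace of codimension at most $n/\ell$. On this subspace,
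\[
V(z)=\E\Big(\sum_tz_2(t)\big(B(t)-B(t_*)\big)\Big)^2,
\]
where $B$ is a scalar fBm with exponent $h$ and $t_*$ is the first point of the block of $t$. By Proposition~\ref{prop:cancel}$(i)$, the map $z\mapsto z_2$ is bounded from the norm of $U+\lambda V$ to the Euclidean norm. So the trace of $\lambda V$ on the subspace is at most
\[
C\lambda\sum_t\E\big(B(t)-B(t_*)\big)^2\le C\lambda n(\ell-1)^{2h}.
\]
Its trace on the orthogonal complement is at most $n\theta/\ell$. Choosing $\ell=\lceil(\theta/\lambda)^{1/(2h+1)}\rceil$ gives $\sum_r\theta_r\le Cn_K\theta^{2h/(2h+1)}$. Hence $J\le Cn_K\theta^{(4h+1)/(2h+1)}$, which is (\ref{eq:info}).

\medskip\noindent\emph{A testing problem.} Let $1\le s\le d/2$ be an integer, and let $\beta,a\ge0$ satisfy $\beta^2+sa^2\le1/4$. For $S\subset\{3,\dots,p'\}$ with $|S|=s$, put
\[
R_0=I+\beta(e_1e_2^t+e_2e_1^t),\qquad R_S=R_0+a(e_1\mathbf 1_S^t+\mathbf 1_Se_1^t).
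\]
These matrices have spectrum in $[1/2,3/2]$. The degrees of the networks are at most $2s+3$, and at most $2s+1$ if $\beta=0$. Inverting $R_S$ gives
\begin{equation}\label{eq:sep}
\Pi_{2,4}=\frac\beta{\sqrt{1-sa^2}},\qquad\Pi_{2,2k}=\frac a{\sqrt{1-\beta^2-(s-1)a^2}}\quad(k\in S).
\end{equation}
Under $R_0$ these numbers are $\beta$ and $0$.

Let $\mathbb P_0,\mathbb P_S$ be the laws of the data, and let $\bar{\mathbb P}$ be the uniform mixture of the $\mathbb P_S$. For centred Gaussian densities $\phi_0,\phi_1,\phi_2$ with covariances $\Sigma$ and $0<\Sigma+\Delta_i<2\Sigma$, direct integration gives
\[
\int\phi_1\phi_2/\phi_0=\det(I-\Sigma^{-1}\Delta_1\Sigma^{-1}\Delta_2)^{-1/2}.
\]
Apply this to the $r$th vector in (\ref{eq:red}) and to two sets $S,S'$. The matrix $\Sigma^{-1}\Delta_1\Sigma^{-1}\Delta_2$ has the double eigenvalue $\theta_r^2a^2|S\cap S'|/(1-\theta_r^2\beta^2)\le1/3$, and its other eigenvalues vanish. For independent uniform $S,S'$, it follows that
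\[
1+\chi^2(\bar{\mathbb P},\mathbb P_0)\le\E\,e^{2a^2J|S\cap S'|}\le\exp\Big(\frac{s^2}{p'-2}\big(e^{2a^2J}-1\big)\Big).
\]
The last step is Hoeffding's comparison of sampling without and with replacement.

Since $p\ge d^3\ge27$, we have $(p'-2)/(4s^2)\ge p^{1/3}/3$. By (\ref{eq:info}), there is therefore a constant $c_1$ such that
\begin{equation}\label{eq:a}
a^2\le c_1\log p/N
\end{equation}
implies $\chi^2\le e^{1/4}-1$. The total variation distance between $\bar{\mathbb P}$ and $\mathbb P_0$ is then less than $1/3$. So every test errs with probability at least $1/3$ under $\mathbb P_0$ or under some $\mathbb P_S$.

\medskip\noindent\emph{Lower bounds.} For $(i)$, take $a^2=\min\{c_1\log p/N,\,1/(8s)\}$. If $d\ge5$, let $s=\lfloor(d-3)/2\rfloor$ and $\beta^2=1/8$. If $d\le4$, let $s=1$ and $\beta=0$. All the processes lie in $\cC(p,d,K)$. By (\ref{eq:sep}), the partial coherences under $R_0$ and under any $R_S$ differ in the maximum norm by at least
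\[
\max\{a,\ \beta sa^2/2\}\ge c\min\Big\{1,\ \sqrt{\frac{\log p}N}+\frac{d\log p}N\Big\}.
\]
Any estimator thus misses by half this amount with probability at least $1/3$ for one of these processes.

For $(ii)$, take $s=1$, $\beta=0$ and $a=2\kappa$. The processes lie in $\cC_\kappa(p,d,K)$, and the network under $R_S$ differs from that under $R_0$. Condition (\ref{eq:a}) holds when $N\le c_1\kappa^{-2}\log p/4$. This proves the theorem. \qed

\medskip
It remains to check (\ref{eq:nstar}). If $N\ge c\cL$, or if $n$ is at least a constant multiple of (\ref{eq:nstar}), then $n_K$ is bounded below. In that case $\log n=\log n_K+(\log K)/(2h+1)$ gives $\max(n_K,\log n)\asymp\max(n_K,\log K)$. Hence $N\asymp\min\{n_K,\ n_K^{4h+2}/(\log K)^{4h+1}\}$. Solving $N\asymp\cL$ for $n$ gives (\ref{eq:nstar}).

\end{document}
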